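\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}_+}
\def\B{\mathbb{B}}
\def\Y{\mathcal{Y}}
\def\C{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\EE{\mathcal{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\kk{\mathbf{k}}
\def\mm{\mathbf{m}}
\def\nn{\mathbf{n}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}

\title{\bf Conjugate fields of gamma random measures:\\ existence and roughness in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

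\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
When a Dawson--Watanabe signal is observed through Poisson samples, its posterior is a finite mixture of gamma random measures, with a common rate that depends only on the sampling design. We study how far this conjugacy extends, for a nonatomic base measure, when the Markov property is dropped and time is replaced by a covariate in $\R^d$. For every $d$ we construct a conjugate field of gamma random measures that is stationary and isotropic, with a H\"older continuous and exponentially decaying correlation function $\rho$. We then show that conjugacy forces roughness. Let $\gamma_d$ be the supremum of the exponents $\gamma$ for which a nonconstant stationary isotropic conjugate field on $\R^d$ has $1-\rho(x)=O(\|x\|^\gamma)$. We prove that $\gamma_1=1$, which the Dawson--Watanabe process attains, that $\gamma_2<1$, and that
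\[
\frac{2^{-d}}{350\log(400d^3)}\le\gamma_d\le 12(d+1)\,2^{-d/2}.
\]
The construction uses nested clusters of balls. The bound on smoothness comes from an intersection inequality for heaps of pieces and the Brunn--Minkowski inequality.
\end{minipage}
\end{center}

\section{Introduction}

\subsection{Conjugate fields of random measures}

A \emph{gamma field} is a family $Z=(Z_t)_{t\in T}$ of random measures on a space of types $\Y$, in which every $Z_t$ has the law $\Gamma^\beta_\alpha$ of a gamma random measure with shape $\alpha$ and rate $\beta$. Throughout, $\alpha$ is finite, nonzero and nonatomic. A \emph{design} consists of a finite set of sites $V\subset T$ and a vector $\kk\in\Z^V$. At each $t\in V$ one observes $k_t$ Poisson configurations with intensity $Z_t$, all independent given $Z$. Let $y_1^*,\ldots,y_K^*$ be the distinct types in the data and $\mm$ their total multiplicities. We call the field \emph{conjugate} if for every design and every $t\in T$ there is a number $s\ge0$, depending only on the design and on $t$, such that almost surely
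\begin{equation}\label{conj}
\mathcal L(Z_t\mid\text{data})=\sum_{\mathbf 0\le\nn\le\mm}w_\nn\,\Gamma^{\beta+s}_{\alpha+\sum_{i=1}^Kn_i\delta_{y_i^*}}
\end{equation}
for some probability weights $w_\nn$, which may depend on the data.

A field that does not vary with $t$ is conjugate by \cite{L82}. \cite{PRS14,PRS16} showed that the filtering distributions of the stationary Dawson--Watanabe (DW) process have the form \eqref{conj}. We follow their published version, in which each configuration adds one to the rate. \cite{ALR23} treated smoothing, so that the DW process is a conjugate field on $T=\R$. As a prior it has two limitations: its index is one dimensional, and its paths are as rough as Brownian motion. Dependent nonparametric priors in the sense of \cite{M99} are often wanted for spatial covariates, and with adjustable smoothness.

Three lines of work bear on whether these limitations can be removed. The first extends exact filtering to other signals, such as two-parameter Poisson--Dirichlet diffusions \citep{DRS25} and subordinated Wright--Fisher processes \citep{JS26}, and keeps time as the index. The second builds spatial gamma fields by summing independent gamma measures over overlapping regions \citep{RT09}. There the summands acquire different posterior rates, and \eqref{conj} is lost. The third concerns real valued fields with gamma marginals. Sums of squared Gaussian fields can be as smooth as one likes, but have half-integer shape; see for example \cite{LRT17}. A nonatomic $\alpha$ requires arbitrarily small shapes. \cite{EK06} showed that a squared Gaussian process allows these only if its covariance is, up to scaling factors, the Green function of a Markov process, and that the Brownian sheet fails this test. The closest work to ours is \cite{B06}, who characterised the infinitely divisible random vectors whose Laplace transform is a negative power of a multi-affine polynomial. We know of no earlier nonconstant, continuous, stationary and isotropic field in dimension two or more whose finite dimensional laws lie in that class.

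Here we show that the first limitation can be removed and the second cannot. Write $\rho(a,b)$ for the correlation of $Z_a(\Y)$ and $Z_b(\Y)$, and $\rho(x)=\rho(0,x)$ for a stationary field on $\R^d$. Say that such a field \emph{has exponent} $\gamma>0$ if $1-\rho(x)=O(\|x\|^\gamma)$ as $x\to0$. Mean square differentiability would give exponent $2$, and the DW process has exponent $1$.

Theorem \ref{existence} constructs, for every $d$, a nonconstant stationary isotropic conjugate field with a positive exponent. Normalising it gives a field of Dirichlet processes with finite mixture posteriors. Theorem \ref{line} shows that no stationary conjugate field with $\rho\not\equiv1$ has exponent above $1$, and that on the line an exponential correlation forces the DW process. Theorem \ref{plane} shows that nonconstant stationary isotropic conjugate fields in the plane cannot even approach exponent $1$. Theorem \ref{high} shows that the exponent of a stationary conjugate field that varies in every direction is exponentially small in $d$. Thus the small exponent of our example is largely unavoidable, although a gap between the rates $2^{-d}$ and $2^{-d/2}$ remains.

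The arguments start from Proposition \ref{char}, which identifies conjugate fields with consistent families of Bernardoff's distributions. We then read the polynomials involved as partition functions of hard-core gases at negative activity; see \cite{SS05} for lattice gases, \cite{H17} for hard spheres, and \cite{DK26} for related count distributions. For the construction we use balls of infinitely many sizes. For the lower bounds we use the heaps of pieces of \cite{CF69} and \cite{V86}. These take the place that Markov loops have in the theory of squared Gaussian fields \citep{LJ10}.

\subsection{Notations}

The space $\Y$ is locally compact and Polish. For a finite set $V$ and $u,z\in\R_+^V$ we write $\la u,z\ra=\sum_tu_tz_t$, $z^\mm=\prod_tz_t^{m_t}$, $|\mm|=\sum_tm_t$, and $u^S=\prod_{t\in S}u_t$ for $S\subset V$. The coordinate vectors are $e_t$, and $\mathbf 1$ is their sum. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

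A \emph{Laplace exponent} is minus the logarithm of the Laplace transform of an infinitely divisible law on $\R_+^V$. Laplace exponents are increasing, concave and subadditive, and their partial derivatives are completely monotone. They are preserved by sums, and by pointwise limits that are continuous at the origin.

In $\R^d$, $\|\cdot\|$ is the Euclidean norm, $\vol$ is Lebesgue measure and $\B_r$ is the closed ball of radius $r$ about the origin. A field is stationary and isotropic if its law is invariant under all isometries.

\section{Conjugacy and multi-affine polynomials}

The following Proposition turns \eqref{conj} into an algebraic condition. No independence across types is assumed: it is a consequence of conjugacy.

\begin{proposition}\label{char}
A gamma field is conjugate if and only if, for every finite $V\subset T$, there are a multi-affine polynomial $P_V$ and a measure $\nu_V$ on $\R_+^V\setminus\{0\}$ such that
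\begin{equation}\label{levy}
\log P_V(u)=\int(1-e^{-\la u,z\ra})\,\nu_V(\d z),\qquad u\in\R_+^V,
\end{equation}
and, for all bounded measurable $f:\Y\to\R_+^V$,
\begin{equation}\label{functional}
\E\exp\Big\{-\beta\sum_{t\in V}\int f_t\,\d Z_t\Big\}=\exp\Big\{-\int\log P_V(f(y))\,\alpha(\d y)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose the field is conjugate, and write $Z(A)=(Z_t(A))_{t\in V}$. Take disjoint sets $A,A_1,\ldots,A_r$ with $\alpha(A)>0$ and vectors $\kk^1,\ldots,\kk^r\in\Z^V$, and put
\[
F=\exp\Big\{-\sum_j\la\kk^j,Z(A_j)\ra\Big\},\qquad L(u)=\E\big[Fe^{-\la u,Z(A)\ra}\big].
\]
If $\kk\ge\kk^j$ for all $j$, then $Fe^{-\la\kk,Z(A)\ra}$ is the conditional probability, under the design $\kk$, of an event on which no observation falls in $A$. On this event every component of \eqref{conj} gives $Z_t(A)$ the law $\mathrm{Ga}(\alpha(A),\beta+s)$, with $s=s(\kk,t)$. Hence
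\begin{equation}\label{step}
L(\kk+ve_t)=L(\kk)\Big(1+\frac v{\beta+s(\kk,t)}\Big)^{-\alpha(A)},\qquad v\ge0.
\end{equation}

Take first $F=1$. By \eqref{step}, the restriction of $L^{-1/\alpha(A)}$ to $\Z^V$ does not depend on $A$ and is affine in each coordinate. It therefore agrees with a multi-affine polynomial, which we write as $P_V(u/\beta)$. For every large $n$ we can choose $A$ with $\alpha(A)=1/n$. Then $L(u)^nP_V(u/\beta)-1$ is analytic and of polynomial growth on a product of right half-planes, continuous up to the boundary, and zero on $\Z^V$. It vanishes identically, by Carlson's theorem applied to one variable at a time. So $P_V^{-1/n}$ is a Laplace transform for all large $n$, and $\log P_V$ is a Laplace exponent. It has no drift because $P_V(ve_t)=1+v$. This is \eqref{levy}.

For general $F$ and $A$, \eqref{step} shows that $L(u)$ is a constant multiple of $P_V(u/\beta)^{-\alpha(A)}$ on a translate of $\Z^V$. Such values determine a Laplace transform, so $L(u)=\E[F]P_V(u/\beta)^{-\alpha(A)}$ for all $u$. It follows that the vectors $Z(A)$ for disjoint sets are independent, and that \eqref{functional} holds.

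Conversely, assume \eqref{levy} and \eqref{functional}. Fix a design and a site $t$, which we may suppose to be in $V$, and put $u=\kk/\beta$. The atoms of $(\beta Z_a)_{a\in V}$ form a Poisson process with intensity $\nu_V\otimes\alpha$. Since $\alpha$ is nonatomic, the Mecke formula gives the usual description of the posterior. It consists of a Poisson process with intensity $e^{-\la u,z\ra}\nu_V(\d z)\alpha(\d y)$ and independent atoms at the points $y_i^*$. The size of the $i$th atom has law proportional to $z^{\mm^i}e^{-\la u,z\ra}\nu_V(\d z)$, where $\mm^i\in\Z^V$ counts the occurrences of $y_i^*$ at each site, so that $|\mm^i|=m_i$.

By multi-affinity, $P_V/\partial_tP_V=u_t+\chi(u)$, where $\chi$ does not depend on $u_t$ and $\chi(0)=1$. Differentiating \eqref{levy},
\begin{equation}\label{chi}
\int z_te^{-\la u,z\ra}\nu_V(\d z)=\frac1{u_t+\chi(u)}=\int_0^\infty e^{-x(u_t+\chi(u))}\,\d x.
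\end{equation}
Thus, under the probability $z_t\nu_V(\d z)$, the coordinate $z_t$ is standard exponential, and given $z_t=x$ the others have Laplace transform $e^{-x(\chi-1)}$ for almost every $x$. Letting $x\to0$ in $(1-e^{-x(\chi-1)})/x$ shows that $\chi-1$ is a Laplace exponent. It also follows from \eqref{chi} that, for $\mm'\in\Z^V$, the image of $z^{\mm'}e^{-\la u,z\ra}\nu_V(\d z)$ under $z\mapsto z_t$ has on $(0,\infty)$ the density
\begin{equation}\label{density}
x^{-1}(-\partial_u)^{\mm'}e^{-x(u_t+\chi(u))}=x^{-1}q_{\mm'}(x)\,e^{-x(u_t+\chi(u))}.
\end{equation}
Here $q_{\mathbf 0}=1$. For $\mm'\ne\mathbf 0$, $q_{\mm'}$ is a polynomial of degree at most $|\mm'|$ with no constant term. Its coefficients are nonnegative, because the partial derivatives of $u_t+\chi(u)$ are completely monotone.

Put $\beta+s=\beta(u_t+\chi(u))$. By \eqref{density}, the Poisson part of $Z_t$ has law $\Gamma_\alpha^{\beta+s}$, and $Z_t(\{y_i^*\})$ is a mixture of the laws $\mathrm{Ga}(n,\beta+s)$, $0\le n\le m_i$, where $n=0$ stands for a point mass at zero. This is \eqref{conj}.
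\end{proof}

The polynomials of a conjugate field are consistent, so there is a function $D$ on finite subsets of $T$ with
\begin{equation}\label{D}
P_V(u)=\sum_{S\subset V}D(S)u^S,\qquad D(\emptyset)=D(\{t\})=1,\qquad D(\{a,b\})=1-\rho(a,b)\quad(a\neq b).
\end{equation}
The last identity holds because $\rho(a,b)=\int z_az_b\,\d\nu_V$. Conversely, suppose $D(\emptyset)=D(\{t\})=1$ and every $\log P_V$ is a Laplace exponent. Then \eqref{functional} and Kolmogorov's extension theorem define a conjugate field.

For the DW process, the projections of shape $1/2$ are squared Ornstein--Uhlenbeck processes. This gives $D(S)=\det(e^{-\beta|a-b|/4})_{a,b\in S}$ and $\rho(a,b)=e^{-\beta|a-b|/2}$.

For any conjugate field,
\begin{equation}\label{incr}
P_{\{a,b\}}(v,-v)=1-(1-\rho(a,b))v^2.
\end{equation}
So $Z_a(A)-Z_b(A)$ is distributed as $\sqrt{1-\rho(a,b)}$ times the difference of two independent $\mathrm{Ga}(\alpha(A),\beta)$ variables, and $\rho$ gives the exact scale of the increments. If the field has exponent $\gamma$, Kolmogorov's criterion gives each $t\mapsto Z_t(A)$ a version that is locally H\"older of every order below $\gamma/2$.

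We shall need the \emph{profile} of a type sampled at a site $a$. This is the process $\zeta^a=(\zeta^a_t)_{t\in T}$ with finite dimensional laws $z_a\nu_V(\d z)$, $V\ni a$, a standard object for infinitely divisible processes \citep{E19}. Let $U_a=\{t:\zeta^a_t>0\}$ be the set of sites at which the type is present. A \emph{tilt} is a function $\phi(z)=e^{-\la u,z\ra}$ with $u\in\R_+^V$ for some finite $V$, and we put $g_\phi(t)=\E\phi(\zeta^t)$.

\begin{lemma}\label{profile}
For a conjugate field the following hold.

\emph{(a)} $1/g_\phi(t)-1$ is a Laplace exponent as a function of $u$.

\emph{(b)} For all sites $a,t$ and every tilt $\phi$,
\[
\E[\phi(\zeta^a)\zeta^a_t]=g_\phi(t)\,\E[\phi(\zeta^a);\,t\in U_a],\qquad
\E[\phi(\zeta^a)(\zeta^a_t)^2]=2g_\phi(t)\,\E[\phi(\zeta^a)\zeta^a_t].
\]
In particular $\P(t\in U_a)=\rho(a,t)$.

\emph{(c)} If $C$ is finite, $a\notin C$ and $D(C)>0$, then $\P(U_a\cap C=\emptyset)=D(C\cup\{a\})/D(C)$.

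\emph{(d)} $D(S)=\exp\{-\int(\#\{t\in S:z_t>0\}-1)_+\,\nu_S(\d z)\}$.
\end{lemma}

\begin{proof}
By \eqref{chi}, $1/g_\phi(t)=u_t+\chi(u)$, which gives (a). By \eqref{density} with $\mm'=e_a$, the measure $\E[\phi(\zeta^a);\zeta^a_t\in\d x]$ is a multiple of $e^{-x/g_\phi(t)}\d x$ on $(0,\infty)$, which gives (b). For (c), take $V=C\cup\{a\}$ and $u_a=0$ in $g_\phi(a)=\partial_aP_V/P_V$, and let the other coordinates tend to infinity. For (d), write
\[
-\log\frac{P_S(v\mathbf 1)}{(1+v)^{\#S}}=\int\Big[\sum_{t\in S}(1-e^{-vz_t})-\big(1-e^{-v\la\mathbf 1,z\ra}\big)\Big]\nu_S(\d z).
\]
The integrand increases with $v$. Let $v\to\infty$.
\end{proof}

\section{Constructing conjugate fields}

\subsection{The latent model: clusters of balls}

Fix $d\ge1$ and put
\[
c=\frac1{350},\qquad q=\frac1{400d^3}.
\]
In this section a \emph{ball} is a pair $B=(x,\tau)\in\R^d\times[0,\infty)$, viewed as the closed ball with centre $x$ and radius $q^{\lfloor\tau\rfloor}$. We call $\tau=\tau(B)$ its \emph{rank} and $\lfloor\tau\rfloor$ its \emph{level}. Let
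\[
\mu(\d B)=\frac{c\,2^{-d}}{\vol(B)}\,\d x\,\d\tau .
\]
The balls of any one level that cover a given point then have mass $c2^{-d}$.

Fix an integer $n$ and discard all ranks $\tau\ge n$. Give a ball a Poisson family of offspring, spread over all of $\R^d$, with intensity $\mu$ restricted to ranks above its own. Do the same independently for every offspring, and so on. Put $\C^0_B=\{B\}$. Let $\C_B^{j+1}$ consist of $B$ and the balls of all those $\C^j_{B'}$, with $B'$ an offspring of $B$, that meet $B$. Here a collection of balls is said to meet or cover a set if its union does. The collections $\C_B^j$ have connected unions and increase with both $j$ and $n$. Their union over $j$ is the \emph{cluster} $\C_B$ with \emph{head} $B$. Define
\[
\Lambda_\tau=\int_{\tau<\tau(B)<n}\P(\C_B\in\cdot\,)\,\mu(\d B),\qquad\Lambda=\Lambda_0 .
\]
These measures are invariant under isometries. By construction,
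\begin{equation}\label{recursion}
\begin{minipage}{.82\textwidth}
$\C_B$ consists of $B$ and the clusters of a Poisson process whose intensity is $\Lambda_{\tau(B)}$ restricted to clusters that meet $B$.
\end{minipage}
\end{equation}

For a head of rank $\tau$, let $L_\tau$ be the least number of closed Euclidean balls of radius $(1+1/d)q^{\lfloor\tau\rfloor}$ needed to cover its cluster. Lemma \ref{moment} in the Appendix shows that, for all $n$ and $\tau$,
\begin{equation}\label{cover}
\E[L_\tau e^{L_\tau/2}]\le71.
\end{equation}
In particular clusters are bounded and, for fixed $n$, those that meet a bounded set have finite $\Lambda$-measure. Let $N_t(\C)$ be the number of balls of $\C$ that contain $t$. The next Lemma is the reason for the rule \eqref{recursion}.

\begin{lemma}\label{affine}
For every finite $V\subset\R^d$, the function
\[
\tilde P_V(x)=\exp\int\Big(1-\prod_{t\in V}x_t^{N_t(\C)}\Big)\Lambda(\d\C),\qquad x\in[0,1]^V,
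\]
is a multi-affine polynomial.
\end{lemma}

\begin{proof}
Let $f$ be a measurable function on balls, with values in $[0,1]$, that vanishes on balls not contained in $\B_R$. Put
\[
f^\C=\prod_{B\in\C}f(B),\qquad Q_\tau(f)=\exp\Big\{-\int f^\C\,\Lambda_\tau(\d\C)\Big\}.
\]
The integral is finite, since $f^\C$ is at most the value of $f$ at the head. Let $f_B$ equal $f$ on balls disjoint from $B$ and zero on the others. Then $f^\C-f_B^\C=f^\C1\{\C\text{ meets }B\}$. For $B$ of rank $\tau$, \eqref{recursion} therefore gives
\[
\E f^{\C_B}=f(B)\,\omega(B)\,\frac{Q_\tau(f_B)}{Q_\tau(f)},\qquad\omega(B)=\exp\{-\Lambda_\tau(\C\text{ meets }B)\}.
\]
The function $\tau\mapsto Q_\tau(f)$ is absolutely continuous and equals $1$ at $\tau=n$. When it is differentiated, the denominator above cancels, and we obtain
\[
Q_\tau(f)=1-\int_{\tau<\tau(B)<n}f(B)\,\omega(B)\,Q_{\tau(B)}(f_B)\,\mu(\d B).
\]
Only boundedly many disjoint balls of rank below $n$ fit in $\B_R$. Iterating thus gives the finite sum
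\begin{equation}\label{hardcore}
Q_0(f)=\sum_{j\ge0}(-1)^j\int\prod_{i=1}^jf(B_i)\,\omega(B_i)\,\mu(\d B_i),
\end{equation}
where the integral is over pairwise disjoint balls of increasing ranks below $n$.

Take $f_x(B)=1\{B\subset\B_R\}\prod_{t\in V\cap B}x_t$. A site lies in at most one of the disjoint balls in \eqref{hardcore}, so $Q_0(f_x)$ is multi-affine in $x$. The ratio $Q_0(f_x)/Q_0(f_{\mathbf 1})$ is the expression defining $\tilde P_V(x)$, with $\Lambda$ restricted to clusters inside $\B_R$. Let $R\to\infty$. A finite pointwise limit of multi-affine polynomials is multi-affine.
\end{proof}

\subsection{The signal: an isotropic conjugate field}

We now let the number of levels tend to infinity.

\begin{theorem}\label{existence}
For every $d\ge1$, every finite nonzero nonatomic $\alpha$ and every $\beta>0$, there is a stationary isotropic conjugate field on $\R^d$ such that, for $x\ne0$,
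\[
0<1-\rho(x)\le2\|x\|^\gamma,\qquad\gamma=\frac{2^{-d}}{350\log(400d^3)},
\]
and $\rho(x)=O(e^{-\|x\|/8})$ as $\|x\|\to\infty$.
\end{theorem}

\begin{proof}
Keep $n$ fixed at first. Since $\tilde P_V$ is continuous at $\mathbf 1$, the counts $N_t$ are finite $\Lambda$-almost everywhere. Put $g=\exp\Lambda(\C\text{ covers }0)$ and
\[
P^{(n)}_V(u)=\tilde P_V\Big(\big((1+u_t/g)^{-1}\big)_{t\in V}\Big)\prod_{t\in V}(1+u_t/g).
\]
This is a multi-affine polynomial by Lemma \ref{affine}. Its logarithm is
\[
\int\Big(1-\prod_t(1+u_t/g)^{-N_t(\C)}\Big)\Lambda(\d\C)+\sum_t\log(1+u_t/g),
\]
which is the Laplace exponent of a compound Poisson sum of gamma vectors plus independent exponential variables. The coefficient of $u^S$ is $g^{-\#S}\exp\Lambda(\C\text{ meets }S)$. By translation invariance this equals
\begin{equation}\label{Dn}
D_n(S)=\exp\Big\{-\int\big(\#\{t\in S:N_t(\C)>0\}-1\big)_+\,\Lambda(\d\C)\Big\}.
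\end{equation}

As $n$ grows there are more heads and larger clusters, so $D_n(S)$ decreases to a limit $D(S)$. This limit is invariant under isometries, and $D(\emptyset)=D(\{t\})=1$. The logarithms of the limiting polynomials are Laplace exponents. By the remarks after \eqref{D}, $D$ defines a stationary isotropic conjugate field, and
\[
-\log(1-\rho(x))=\lim_{n\to\infty}\Lambda(\C\text{ covers }0\text{ and }x).
\]

For a lower bound on this quantity, count only the heads that contain both points. Two balls of radius $q^k$ with centres $0$ and $x$ share a ball of radius $q^k-\|x\|/2$, when this is positive. So for $\|x\|\le1$ the limit is at least
\[
c2^{-d}\sum_{k\ge0:\ q^k\ge\|x\|}\Big(1-\frac{d\|x\|}{2q^k}\Big)\ge c2^{-d}\Big(\frac{\log(1/\|x\|)}{\log(1/q)}-d\Big).
\]
This gives $1-\rho(x)\le2\|x\|^\gamma$, a bound that is trivial for $\|x\|>1$.

For an upper bound, consider a cluster with head $B$ of level $k$ and covering number $L$. Its volume is at most $eL\vol(B)$. Being connected, it has diameter at most $4Lq^k$. By \eqref{cover} the limit is at most
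\[
e\,c2^{-d}\sum_{k\ge0}\sup_{n,\tau}\E\big[L_\tau;\,L_\tau\ge\|x\|/(4q^k)\big]\le2^{-d}\sum_{k\ge0}e^{-\|x\|/(8q^k)}.
\]
This is finite for $x\ne0$ and is $O(e^{-\|x\|/8})$ at infinity, which proves the remaining claims.
\end{proof}

The Dirichlet counterpart follows by the latent variable device of \cite{JLP09}.

\begin{corollary}\label{dirichlet}
Let $Z$ be the field of Theorem \ref{existence} and $X_t=Z_t/Z_t(\Y)$. Then $X$ is a stationary isotropic field of Dirichlet processes with law $\Pi_\alpha$, and each $t\mapsto X_t(A)$ is continuous in probability. Given finite random samples from $X$ at finitely many sites, the posterior of any $X_t$ is a mixture of the laws $\Pi_{\alpha+\sum_in_i\delta_{y_i^*}}$, $\mathbf 0\le\nn\le\mm$.
\end{corollary}

\begin{proof}
Only the last claim needs an argument. If $k_a\geq1$ draws are taken at site $a$, introduce $u_a\sim\mathrm{Ga}(k_a,\beta Z_a(\Y))$, independently given $Z$. The factors $Z_a(\Y)^{-k_a}$ cancel from the joint likelihood. Given $u$ and the data, the posterior of $Z_t$ is then the one found in the proof of Proposition \ref{char}, which is valid for every $u\in\R_+^V$. Normalisation removes the rate $\beta+s$, so averaging over $u$ changes only the weights.
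\end{proof}

\section{Lower bounds on roughness}

\subsection{The discrete model: heaps of pieces}

We return to an arbitrary conjugate field. The lower bounds rest on two inequalities for profiles. The first says that a type which reaches a set spreads from there at least as well as a type newly sampled at some point of the set. The second limits how often two independent types can share a site.

\begin{proposition}\label{ineq}
Consider a conjugate field, two sites $a\ne b$ and a finite nonempty $C\subset T$. Then
\begin{equation}\label{max}
\P(U_a\cap C\ne\emptyset,\ b\in U_a)\ge\P(U_a\cap C\ne\emptyset)\,\min_{t\in C}\rho(t,b).
\end{equation}
Let $\phi=e^{-\la u,\cdot\ra}$ and $\phi'=e^{-\la u+v,\cdot\ra}$ with $u,v\ge0$, and put $p=\min_{t\in C}\{1-g_{\phi'}(t)/g_\phi(t)\}$. If $\zeta^a$ and $\zeta^b$ are independent, then
\begin{equation}\label{inter}
p\,\E\big[\phi'(\zeta^a)\phi'(\zeta^b);\ U_a\cap U_b\cap C\ne\emptyset\big]\le\E[\phi(\zeta^b)\zeta^b_a].
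\end{equation}
\end{proposition}

\begin{proof}
Let the finite set $V$ contain all the sites involved.

\emph{Step 1: a random heap.} For $\lambda>0$ and $x\in[0,1]^V$ put
\[
Q(x)=\frac{P_V(u+\lambda(\mathbf 1-x))}{P_V(u+\lambda\mathbf 1)},\qquad\text{so that}\qquad
-\log Q(x)=\int(e^{\lambda\la x,z\ra}-1)e^{-\la u+\lambda\mathbf 1,z\ra}\nu_V(\d z).
\]
The power series of $-\log Q$ has nonnegative coefficients and converges at $\mathbf 1$. Let $\omega_S\ge0$ be its coefficient of $x^S$; these are the numbers in the criterion of \cite{B03}. Modulo the squares $x_t^2$ we have $Q=\exp\{-\sum_S\omega_Sx^S\}$. As $Q$ is multi-affine,
\[
Q(x)=\sum(-1)^j\omega_{S_1}x^{S_1}\cdots\omega_{S_j}x^{S_j},
\]
where the sum is over unordered families of disjoint nonempty subsets of $V$.

Call the nonempty subsets of $V$ \emph{pieces}. A \emph{heap} is a finite word of pieces, up to exchanges of adjacent disjoint pieces. One letter lies \emph{below} another if it comes first in every word representing the heap. A letter that lies below no other is a \emph{top} piece. The weight $\omega(H)$ of a heap is the product of the $\omega_S$ over its letters. Let $N_t(H)$ count the letters containing $t$, and let $\supp H=\{t:N_t(H)>0\}$. The inversion formula of \cite{CF69}, see also \cite{V86}, is the identity of formal power series $1/Q(x)=\sum_H\omega(H)x^{N(H)}$. The series converges at $\mathbf 1$, because it is the exponential of $-\log Q$. From now on $H$ is a random heap with law proportional to $\omega$.

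For $W\subset V$, let $\HH_W$ be the set of heaps all of whose top pieces meet $W$. Every heap factors uniquely as $H_WH'$, where $H_W\in\HH_W$ and no letter of $H'$ meets $W$. The factor $H_W$ consists of the letters that meet $W$ and all letters below them. Since weights multiply, $H_W$ and $H'$ are independent, and $H_W$ has law proportional to $\omega$ on $\HH_W$. We write $H_t$ for $H_{\{t\}}$, and note that $(H_W)_t=H_t$ for $t\in W$.

By this factorisation the generating function of $\HH_{\{t\}}$ is $Q(x)|_{x_t=0}/Q(x)$. Since $P_V$ is affine in $u_t$, this equals
\[
1+\lambda x_t\,(\partial_t\log P_V)(u+\lambda(\mathbf 1-x))=1+\lambda x_t\,\E\big[\phi(\zeta^t)e^{-\lambda\la\mathbf 1-x,\zeta^t\ra}\big].
\]
Let $\tilde\zeta^t$ have the law of $\zeta^t$ on $V$, reweighted by $\phi/g_\phi(t)$. Then $H_t$ is empty with probability $1/(1+\lambda g_\phi(t))$. Otherwise $N(H_t)-e_t$ is a vector of conditionally independent Poisson variables with means $\lambda\tilde\zeta^t$. Consequently
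\begin{equation}\label{limit}
(N(H_t)/\lambda,\ \supp H_t)\longrightarrow(\tilde\zeta^t,\ \supp\tilde\zeta^t)\quad\text{in law as }\lambda\to\infty.
\end{equation}

\emph{Step 2: restarting.} We claim that, for every nonempty $C'\subset V$ and every nonnegative increasing function $f$ of the counts,
\begin{equation}\label{restart}
\E f((H_a)_{C'})\ge\P(\supp H_a\cap C'\ne\emptyset)\,\min_{t\in C'}\E f(H_t).
\end{equation}
On the event on the right, write $H_a=(H_a)_{C'}R$ and $(H_a)_{C'}=GM$, where $M$ is the nonempty set of top pieces of $(H_a)_{C'}$. Let $W$ be the union of these pieces, so that $G\in\HH_W$.

Now replace $G$ by any $G'\in\HH_W$. Every letter of $G'$ lies below a letter of $M$. So the top pieces of $G'M$ are $M$, and those of $G'MR$ are the top pieces of $MR$. Thus $G'MR$ belongs to $\HH_{\{a\}}$ and yields the same pair $(M,R)$. It follows that, given $(M,R)$, the heap $G$ has the law of $H_W$. Choose $t\in W\cap C'$ as a function of $M$. Then $(H_a)_{C'}$ contains $G_t$, which conditionally has the law of $H_t$. This proves \eqref{restart}.

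Taking $u=0$, $C'=C$ and $f=1\{N_b>0\}$, and using \eqref{limit}, we obtain \eqref{max}.

\emph{Step 3: intersections.} Let $\varphi(H)=e^{-\la v,N(H)\ra/\lambda}$ and $p_\lambda=\min_{t\in C}\{1-\E\varphi(H_t)\}$. By \eqref{limit}, $p_\lambda\to p$. Factor $H=H_aH'$ and put $K=(H')_b$. Then $K$ is independent of $H_a$, and has the law of $H_b$ conditioned on $a\notin\supp H_b$.

Let $C'=C\cap\supp K$. Every letter of $H_a$ that meets $C'$ lies below a letter of $K$. So $H_b$ contains both $K$ and $(H_a)_{C'}$, which have no letter in common. Conditionally on $K$, apply \eqref{restart} with $f=1-\varphi$. This gives
\[
\E\varphi(H_b)\le\E\big[\varphi(K)\big(1-p_\lambda1\{\supp H_a\cap\supp K\cap C\ne\emptyset\}\big)\big].
\]
Let $\bar H_b$ be a copy of $H_b$ independent of $H_a$, and let $r=\P(a\in\supp H_b)$. Multiply the last inequality by $1-r$. The integrand is nonnegative, so the restriction to $a\notin\supp\bar H_b$ can be dropped:
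\[
(1-r)\,\E\varphi(H_b)\le\E\varphi(H_b)-p_\lambda\,\E\big[\varphi(\bar H_b);\ \supp H_a\cap\supp\bar H_b\cap C\ne\emptyset\big].
\]
The subtracted term is therefore at most $r$. In the limit \eqref{limit},
\[
p\,\frac{\E[\phi(\zeta^a)\phi'(\zeta^b);\ U_a\cap U_b\cap C\ne\emptyset]}{g_\phi(a)g_\phi(b)}\le\frac{\E[\phi(\zeta^b);\ a\in U_b]}{g_\phi(b)}.
\]
Now \eqref{inter} follows from $\phi'\le\phi$ and Lemma \ref{profile}(b).
\end{proof}

\subsection{Fields on the line and in the plane}

The first inequality already shows that the DW process is extremal.

\begin{theorem}\label{line}
Every conjugate field satisfies $\rho(a,b)\ge\rho(a,t)\rho(t,b)$. Consequently a stationary conjugate field on $\R^d$ satisfies
\begin{equation}\label{rough}
1-\rho(x/n)\ge1-\rho(x)^{1/n},\qquad n\ge1,
\end{equation}
and has no exponent above $1$ unless $\rho\equiv1$. A conjugate field on $\R$ with $\rho(a,b)=e^{-\sigma\beta|a-b|/2}$, $\sigma>0$, has the law of the stationary DW process run at speed $\sigma$.
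\end{theorem}

\begin{proof}
For $a\neq b$, \eqref{max} with $C=\{t\}$ gives
\[
\rho(a,b)=\P(b\in U_a)\ge\P(t,b\in U_a)\ge\rho(a,t)\rho(t,b).
\]
Iteration gives \eqref{rough}, whose right side is at least a positive multiple of $1/n$ when $\rho(x)<1$.

Suppose the correlation is exponential. For $a<t<b$ there is equality throughout the display, so $\nu_S(z_a>0,z_t=0,z_b>0)=0$ whenever $a,t,b\in S$. For $S=\{t_1<\cdots<t_k\}$, the support of $\nu_S$-almost every $z$ thus consists of consecutive sites. The integrand in Lemma \ref{profile}(d) then counts the adjacent pairs in the support, and $D(S)=\prod_{i<k}(1-\rho(t_i,t_{i+1}))$. So the law of the field is determined. The DW process at speed $\sigma$ is conjugate and has the same correlation.
\end{proof}

Hence $-\log\rho$ is a pseudometric. For a stationary field with a positive exponent it is finite and continuous, and $\{\rho=1\}$ is a closed subgroup of $\R^d$. If the field is also isotropic and $d\ge2$, then either $\rho\equiv1$, in which case we call the field constant, or $\rho(x)<1$ for all $x\ne0$.

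\begin{theorem}\label{plane}
There is $\gamma^*<1$ such that no nonconstant stationary isotropic conjugate field on $\R^2$ has an exponent above $\gamma^*$.
\end{theorem}

\begin{proof}
Otherwise, for each $n\ge2$ there is such a field with an exponent above $1-1/n$. Write $-\log\rho_n(x)=\delta_n(\|x\|)$. The function $\delta_n(r)/r^{1-1/n}$ is positive and continuous, and tends to zero with $r$. Choose an interval $(0,r_n]$ on which $\delta_n\le1/n$, and rescale space so that the maximum of this function over the interval is attained at $r=1$. With $\eta_n=\delta_n(1)$, this choice and the triangle inequality give
\[
\eta_n\big(1-(1-r)^{1-1/n}\big)\le\delta_n(r)\le\eta_nr^{1-1/n},\qquad0\le r\le1.
\]
Therefore $\eta_n\to0$ and
\begin{equation}\label{linear}
\rho_n(x)=1-\eta_n\|x\|+o(\eta_n),\qquad\|x\|\le1.
\end{equation}

Write $x\rightsquigarrow y$ if $\P_n(x\in U_0,\,y\notin U_0)=o(\eta_n)$. This relation is transitive. Suppose that $0<\|y\|<\|x\|\le1/2$ and that the angle $\vartheta$ between $x$ and $y$ satisfies $\vartheta^2/2\le\|x\|-\|y\|$. For $b=y/\|y\|$,
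\[
\|x-b\|^2\le(1-\|x\|)^2+\vartheta^2/2\le(1-\|y\|)^2=\|y-b\|^2.
\]
By \eqref{max} with $C=\{x,y\}$, and by \eqref{linear},
\[
\P_n(x\in U_0\text{ or }y\in U_0)\le\frac{1-\eta_n+o(\eta_n)}{1-\eta_n(1-\|y\|)+o(\eta_n)}=\P_n(y\in U_0)+o(\eta_n).
\]
So $x\rightsquigarrow y$. Take twenty such steps, each turning by $\pi/20$ and reducing the norm by $1/80$. They show that $x\rightsquigarrow y$ for $x=(1/2,0)$ and $y=(-1/4,0)$.

For these two points, abbreviate $D(\{0,x\})$ to $D_{0x}$, and so on. Lemma \ref{profile}(c) gives
\[
0\le\P_n(y\in U_x,\,0\notin U_x)=D_{0x}-D_{0xy}/D_{0y}.
\]
Using it again, together with \eqref{linear},
\[
\P_n(x\in U_0,\,y\notin U_0)=D_{0y}-\frac{D_{0xy}}{D_{xy}}\ge D_{0y}\Big(1-\frac{D_{0x}}{D_{xy}}\Big)=\frac{\eta_n}{12}+o(\eta_n).
\]
This contradicts $x\rightsquigarrow y$.
\end{proof}

\subsection{Fields in high dimension}

The second inequality brings in the dimension. The shifts that make two sets of volume $v$ intersect fill a volume of at least $2^dv$, while \eqref{inter} bounds intersections by a quantity with no such factor. Isotropy is not needed.

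\begin{theorem}\label{high}
Let a stationary conjugate field on $\R^d$ have exponent $\gamma$, and suppose that $\rho(x)<1$ for all sufficiently small $x\ne0$. Then
\[
\gamma\le12(d+1)\,2^{-d/2}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{line}, $\gamma\le1$. Rescale space so that $\rho(x)<1$ for $0<\|x\|\le5$.

\emph{Step 1: passage to the continuum.} Write $\zeta=\zeta^0$. Expanding the logarithm of \eqref{incr} shows that $\int(z_a-z_b)^{4k}\d\nu_V$ is a constant multiple of $(1-\rho(a,b))^{2k}$. Also $\int z_0^2\,\d\nu_V=1$. By the Cauchy--Schwarz inequality, $\E|\zeta_a-\zeta_b|^{2k}\le C_k(1-\rho(a,b))^k$ for every $k$. So $\zeta$ has a continuous version, and by stationarity we may take $\zeta^a$ to be a copy of it shifted by $a$.

Riemann sums and dominated convergence extend Lemma \ref{profile}(a),(b) and \eqref{inter} to tilts $\exp\{-\eps\int_{\B_r}z_t\,\d t\}$. By monotone limits, Lemma \ref{profile}(b), and the concavity and subadditivity in (a), remain valid when a tilt is multiplied by the indicator that $z$ vanishes on a given compact set. The sets $U_a$ are open, so in Proposition \ref{ineq} we may take $C$ to be a ball, with an infimum in place of the minimum.

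\emph{Step 2: localisation.} Let $W=\{t:1\le\|t\|\le5\}$ and $\EE=\{\zeta=0\text{ on }W\}$. Every $b\in W$ is the centre of a ball $C$ with $\inf_{t\in C}\rho(t,b)>\rho(0,b)$. For this ball, \eqref{max} gives $\P(U_0\cap C=\emptyset)>0$. Finitely many such balls cover $W$. The subadditivity in Lemma \ref{profile}(a) then shows that $m=1/\P(\EE)-1$ is finite. Put
\[
M=\int_{\B_1}\zeta_t\,\d t,\qquad g(\eps)=\E[e^{-\eps M};\,\EE],\qquad\psi=1/g.
\]
The function $\psi$ is positive, increasing and concave. It tends to infinity, because $M>0$ almost surely.

Let $\phi_\eps(z)=\exp\{-\eps\int_{\B_3}z_t\,\d t\}$ and $g_\eps(t)=\E\phi_\eps(\zeta^t)$. For $t\in\B_2$ we have $\B_1\subset\B_3-t\subset\B_5$, so $g(\eps)\le g_\eps(t)\le\E e^{-\eps M}$. By subadditivity again,
\begin{equation}\label{compare}
\psi(\eps)-m\le1/g_\eps(t)\le\psi(\eps),\qquad t\in\B_2.
\end{equation}
In particular $h(\eps)=g_\eps(0)$ satisfies $h\sim g$ as $\eps\to\infty$. Define
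\[
k(\eps)=\frac{\eps\psi'(\eps)}{\psi(\eps)}\in[0,1],\qquad\kappa=\limsup_{\eps\to\infty}k(\eps).
\]
We bound $\kappa$ from both sides.

\emph{Step 3: smoothness makes $\kappa$ large.} We have $\E[\phi_\eps(\zeta);\,t\in U_0]\ge h(\eps)-(1-\rho(t))$. By Lemma \ref{profile}(b), there is $c_1>0$ such that, for large $\eps$,
\[
-h'(\eps)=\int_{\B_3}\E[\phi_\eps(\zeta)\zeta_t]\,\d t\ge g(\eps)\int_{\B_1}\big(h(\eps)-(1-\rho(t))\big)_+\d t\ge c_1h(\eps)^{2+d/\gamma}.
\]
So $h^{-(1+d/\gamma)}$ grows at least linearly, and $\psi(\eps)\ge c_2\eps^{\gamma/(d+\gamma)}$ for some $c_2>0$ and all large $\eps$. Hence
\begin{equation}\label{kappalow}
\kappa\ge\frac\gamma{d+\gamma}\ge\frac\gamma{d+1}>0.
\end{equation}

\emph{Step 4: intersections make $\kappa$ small.} Let $\eps\to\infty$ along a sequence with $k(2\eps)\to\kappa$. Apply \eqref{inter} with $b=0$, $a\in\B_2$, $C=\B_1$, $\phi=\phi_\eps$ and $\phi'=\phi_{2\eps}$. By \eqref{compare} and concavity,
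\begin{equation}\label{p}
p\ge1-\frac{\psi(\eps)}{\psi(2\eps)-m}\ge\frac{\eps\psi'(2\eps)}{\psi(2\eps)}-o(1)=\frac\kappa2-o(1).
\end{equation}

Let $O=\{t:\|t\|<1,\ \zeta_t>0\}$. Realise $\zeta^a$ as the shift of an independent copy $\zeta'$ of $\zeta$, with its own $M'$, $\EE'$ and $O'$. On $\EE\cap\EE'$ the product of the two tilts in \eqref{inter} is $e^{-2\eps(M+M')}$. The intersection in \eqref{inter} is nonempty whenever $a$ lies in the difference set $O-O'\subset\B_2$. By the Brunn--Minkowski inequality,
\[
\vol(O-O')\ge\big(\vol(O)^{1/d}+\vol(O')^{1/d}\big)^d\ge2^d\sqrt{\vol(O)\vol(O')}.
\]
Write $[X]=\E[Xe^{-2\eps M};\,\EE]$. Integrating \eqref{inter} over $a\in\B_2$ gives
\begin{equation}\label{BM}
p\,2^d\,\big[\vol(O)^{1/2}\big]^2\le-h'(\eps).
\end{equation}

Put $M_2=\int_{\B_1}\zeta_t^2\,\d t$. Since $M^2\le\vol(O)M_2$, we have $M\le\vol(O)^{1/4}M_2^{1/4}M^{1/2}$. H\"older's inequality with exponents $2,4,4$ gives
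\begin{equation}\label{holder}
\big[\vol(O)^{1/2}\big]^2\ge\frac{[M]^4}{[M_2]\,[M^2]}.
\end{equation}
Let $G=g(2\eps)$, so that $g(\eps)\le2G$ by concavity of $\psi$. The following hold up to factors $1+o(1)$:
\begin{align*}
[M]&=-g'(2\eps)=\frac{\kappa G}{2\eps},&
[M^2]&\le\frac{-g'(\eps)}{e\eps}\le\frac{\kappa G}{\eps^2},\\
[M_2]&\le2G\,[M],&
-h'(\eps)&\le\frac2\eps\big(h(\eps/2)-h(\eps)\big)\le\frac{4\kappa G}\eps.
\end{align*}
The bound on $[M^2]$ uses $Me^{-\eps M}\le1/(e\eps)$. The bound on $[M_2]$ is Lemma \ref{profile}(b) for $\phi=\phi_{2\eps}1\{z=0\text{ on }W\}$, together with $g_\phi(t)\le g_{2\eps}(t)$ and \eqref{compare}. The last bound uses the convexity of $h$, the relation $h\sim g$, and $g(\eps/2)/g(\eps)\le2^{\kappa+o(1)}\le1+\kappa+o(1)$.

Substituting these estimates, \eqref{p} and \eqref{holder} in \eqref{BM}, we find
\[
\frac\kappa2\cdot2^d\cdot\frac{\kappa^2G}{16\eps}\le(1+o(1))\frac{4\kappa G}\eps.
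\]
Thus $\kappa^2\le128\cdot2^{-d}$, and the result follows from \eqref{kappalow}.
\end{proof}

The next statement collects the results for isotropic fields.

\begin{corollary}\label{summary}
Let $\gamma_d$ be the supremum of the exponents of nonconstant stationary isotropic conjugate fields on $\R^d$. Then $1=\gamma_1>\gamma_2\ge\gamma_3\ge\cdots$, and
\[
\frac{2^{-d}}{350\log(400d^3)}\le\gamma_d\le12(d+1)\,2^{-d/2}.
\]
\end{corollary}

\begin{proof}
Restriction to a subspace gives monotonicity. Theorem \ref{line} and the DW process give $\gamma_1=1$, and Theorem \ref{plane} gives $\gamma_2<1$. The two bounds are Theorems \ref{existence} and \ref{high}. For $d\ge2$ the hypothesis of the latter holds by the remark after Theorem \ref{line}.
\end{proof}

\section{Interpretation and open questions}

The finite mixture form of the DW filter needs neither a Markov signal nor an ordered index set. It survives in every dimension, with continuous and decaying dependence. What is special about the DW process is its regularity. It gives equality in \eqref{rough}, so among stationary conjugate processes with a given correlation at lag $x$ it has the smallest increments at every lag $x/n$. In particular, no conjugate field has a squared exponential correlation, or a Mat\'ern correlation with smoothness parameter above $1/2$. In two or more dimensions the exponential correlation is excluded as well.

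The common rate in \eqref{conj} matters for these lower bounds, and they have no direct analogue for Dirichlet fields. Indeed, run a Fleming--Viot process along a uniformly random direction of $\R^d$. The result is a stationary isotropic field with exponent $1$. Given the direction, its posteriors are finite mixtures of Dirichlet processes \citep{ALR23}, and averaging over the direction changes only the weights. Each realisation is constant on hyperplanes, however. The same device applied to the DW process makes the posterior rate depend on the direction, so the mixture is no longer finite.

Two questions remain open. The first is the value of $\gamma_d$. We expect $\gamma_d=2^{-d+o(d)}$ but have not proved it, and our bounds for $\gamma_2$ are far apart. The second is computational. By \eqref{density}, the weights in \eqref{conj} factorise over the observed types and are obtained by differentiating $P_V$. For the field of Theorem \ref{existence}, however, the coefficients of $P_V$ are given by the limit of \eqref{Dn} and not in closed form, and we make no claim about the cost of evaluating them.

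\section*{Appendix}

The first Lemma passes from a fine cover of a connected set to a coarse one.

\begin{applemma}\label{thin}
Let $\ell<\infty$ be the least number of closed balls of radius $r$ needed to cover a connected set, and let $m\ge1$ be an integer. If $\ell<m$, the set has diameter at most $2mr$. If $\ell\ge m$, it can be covered by $\lfloor\ell/m\rfloor$ balls of radius $4mr$.
\end{applemma}

\begin{proof}
The intersection graph of a minimal cover is connected, which gives the first claim. For the second, choose a maximal set of vertices at mutual graph distance at least $2m-1$. Their graph neighbourhoods of radius $m-1$ are disjoint and have at least $m$ vertices each, so at most $\ell/m$ vertices are chosen. Every vertex is within $2m-2$ steps of a chosen one, and a step moves the centre by at most $2r$.
\end{proof}

The second Lemma gives \eqref{cover} on taking $\lambda=1/2$. As in proofs of the Cauchy--Kovalevskaya theorem, the range of $\lambda$ is allowed to shrink as the recursion proceeds within a level.

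\begin{applemma}\label{moment}
Let $\sigma=\tau-\lfloor\tau\rfloor$. For every $n$, every $\tau<n$ and $0\le\lambda<1+\sigma$,
\begin{equation}\label{induct}
\E[L_\tau e^{\lambda L_\tau}]\le50\,(1+\sigma-\lambda)^{-1/2}.
\end{equation}
\end{applemma}

\begin{proof}
By compactness, the covering number of $\C_B$ is the increasing limit of those of the $\C_B^j$. So it suffices to prove \eqref{induct} for $\C^j_B$, by induction on $j$. For $j=0$ the covering number is $1$ and the bound is clear. Assume it for $j$ and all ranks, and let $L_{\tau'}$ now refer to stage $j$.

Let $B$ have rank $\tau$ and level $k$. Call the collections $\C^j_{B'}$ attached to $B$ its children. For $i\ge1$ put $m_i=q^{-i}/(4d)$, an integer that is at least $100d^2i$, and put $m_0=1$.

Consider a child with head of level $k+i$, $i\geq1$, and covering number $\ell$. Its covering radius is at most $2q^{k+i}$. If $\ell<m_i$, Lemma \ref{thin} shows that it has diameter at most $q^k/d$, so it lies in the ball of radius $(1+1/d)q^k$ concentric with $B$. Otherwise it is covered by $\lfloor\ell/m_i\rfloor$ balls of radius $2q^k/d\le(1+1/d)q^k$. Thus the covering number of $\C_B^{j+1}$ is at most
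\[
\Sigma=1+\sum_{\text{children}}\lfloor\ell/m_i\rfloor,
\]
where the sum includes the children with $i=0$. This is a Poisson sum. If $\pi$ is the intensity of its terms, then
\begin{equation}\label{campbell}
\E[\Sigma e^{\lambda\Sigma}]=e^{\lambda+I}(1+J),\qquad I=\int(e^{\lambda y}-1)\,\pi(\d y),\qquad J=\int ye^{\lambda y}\,\pi(\d y).
\end{equation}

For every $i\geq0$, the translations that make a collection with covering number $\ell$ meet $B$ have volume at most $\ell(2+1/d)^d\vol(B)\le2\ell\,2^d\vol(B)$. Hence the children with covering number $\ell$ and head of rank in $\d\tau'$, at level $k+i$, have intensity at most
\[
2c\,q^{-id}\,\ell\,\P(L_{\tau'}=\ell)\,\d\tau'.
\]

For $i=0$ we have $\tau'=k+\sigma'$ with $\sigma<\sigma'<1$. Put $\epsilon=1+\sigma'-\lambda$. Since $\ell\le2e^{\epsilon\ell/2}/(e\epsilon)$, the induction hypothesis at $\lambda+\epsilon/2$ gives $\E[L_{\tau'}^2e^{\lambda L_{\tau'}}]\le75\,\epsilon^{-3/2}$. So the contributions of these children to $I$ and $J$ are at most
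\[
2c\int_\sigma^150\,\epsilon^{-1/2}\,\d\sigma'\le300c\qquad\text{and}\qquad2c\int_\sigma^175\,\epsilon^{-3/2}\,\d\sigma'\le300c\,(1+\sigma-\lambda)^{-1/2}.
\]

For $i\ge1$ put $y=\lfloor\ell/m_i\rfloor$. As $\lambda<2$ and $m_i\ge12$, both $e^{\lambda y}-1$ and $ye^{\lambda y}$ are at most
\[
e^{3\ell/m_i}1\{\ell\ge m_i\}\le e^{\ell/2-m_i/4}.
\]
By the induction hypothesis at $\lambda=1/2$, these children contribute to each of $I$ and $J$ at most
\[
142c\sum_{i\ge1}q^{-id}e^{-m_i/4}\le142c\sum_{i\ge1}\big((400d^3)^de^{-25d^2}\big)^i\le50c.
\]

With $c=1/350$ we get $I\le1$ and $J\le\frac17+\frac67(1+\sigma-\lambda)^{-1/2}$. Since $\lambda<2$ and $1+\sigma-\lambda\le2$, \eqref{campbell} gives
\[
\E[\Sigma e^{\lambda\Sigma}]\le e^3\,\frac{8\sqrt2+6}7\,(1+\sigma-\lambda)^{-1/2}\le50\,(1+\sigma-\lambda)^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
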